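\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,bm,dsfont}
\DeclareMathOperator{\prob}{Pr}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CML}{\mathcal{C}_{\rm ML}}
\newcommand{\CCL}{\mathcal{C}_{\rm CL}}

\begin{document}
\title{The Value of Random Pairwise Constraints in Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Crowdsourced labels can be improved with gold labels, or with must- and cannot-link constraints on pairs of data. This work asks what fraction of a crowd's errors random constraints can remove, for the most and the least favorable crowd. With $K$ equiprobable classes, a constraint is worth at most $4/K$ gold labels, and this is sharp. At the other extreme, constraints on $N$ data benefit all crowds uniformly only when their number exceeds $\frac{NK}{2}\big(1-\frac{a+o(1)}{\ln K}\big)$, where $a\approx0.194$ is explicit and $K\to\infty$. Below this threshold, weak crowds gain arbitrarily little. Above it, the constraints logically determine the grouping of a positive fraction of the data, although their transitive closure does not. We compute this fraction to leading order, and prove that it is all the least favorable crowd can gain.
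\end{abstract}

\section{Introduction}
Labels collected from a crowd are noisy, and some errors survive even optimal fusion of the responses. A practitioner with access to an expert can reduce these errors in two ways. The expert may reveal the class of a datum, which gives a gold label, or may say whether two data share a class, which gives a must- or cannot-link constraint.

Traganitis and Giannakis~\cite{TG} built a variational algorithm for the second kind of information. In their tests, they sampled $N_C$ constraints at random, added constraints that follow by transitivity, and compared the outcome with that of $N_C$ gold labels. Although they regard constraints as the weaker resource, constraints won on two of their binary datasets. This raises a question that does not depend on any algorithm: \emph{what are $N_C$ random constraints worth to a crowd, and how much of that worth is obtained by logical derivation alone?}

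The answer depends on the crowd, so we study its two extremes. Our contributions are the following: (i) We determine the largest possible gain at every budget, which shows that with equiprobable classes constraints can beat gold labels exactly when $K\le3$ (Thm.~\ref{thm:best}); (ii) For $K=2$, we show that the initial exchange rate is twice the Gini coefficient of the crowd's posterior error (Thm.~\ref{thm:gini}); and (iii) As our main result, we locate for large $K$ the budget at which the smallest gain becomes positive, and compute this gain beyond the threshold (Thm.~\ref{thm:worst}). The smallest gain jumps at the threshold. To leading order it is attained by logical derivation, provided the derivation uses the fact that there are only $K$ classes.

\medskip\noindent\textbf{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\bm e_k$ is the $k$th unit vector, and $\bm u:=(1/K,\dots,1/K)$. Entropy $H$ and divergence ${\rm KL}$ are in nats, and $z^+:=\max(z,0)$. The limit $N\to\infty$ is always taken before $K\to\infty$, and $o_N$, $o_K$ refer to these two limits. ``W.h.p.'' means with probability $1-o_N(1)$.

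\section{Problem formulation and preliminaries}
Datum $i\in\{1,\dots,N\}$ has an unknown label $y_i\in\{1,\dots,K\}$ and a vector $\bm x_i\in\{0,\dots,K\}^M$ of responses from $M$ annotators, with $0$ marking a missing response. The pairs $(\bm x_i,y_i)$ are i.i.d.\ with a known law $P$, called the \emph{crowd}. Annotators may be dependent. We require only that the priors $\pi_k:=\prob(y_i=k)$ are positive, that the $K$ class-conditional laws of $\bm x_i$ are distinct, and that the Bayes error $\err_0:=1-\Expect[\max_k\prob(y_i=k\,|\,\bm x_i)]$ is positive.

Each pair of data is selected with probability $p=d/N$, independently of everything else. A selected pair enters the must-link set $\CML$ if its labels agree, and the cannot-link set $\CCL$ otherwise. The expected number of constraints is $N_C=d(N-1)/2$. Let $\err_N$ be the Bayes error for one label, given all responses and all constraints. The \emph{gain}
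\begin{equation}
G_P(d):=\liminf_{N\to\infty}\,(1-\err_N/\err_0)
\end{equation}
is the fraction of errors that the constraints remove. All results below hold equally with $\limsup$. For a fixed prior, let $G^+(d):=\sup_PG_P(d)$ and $G^-(d):=\inf_PG_P(d)$. For comparison, gold labels on $N_C\le N$ randomly chosen data remove the fraction $N_C/N\approx d/2$ of the errors of any crowd.

\subsection{Prior works}
The standard crowd model is that of Dawid and Skene~\cite{DS}, whose optimal error exponent without constraints was found in~\cite{GLZ}. Constraints were added to this model in~\cite{TG}, where error bounds are derived for the iterates of one algorithm. Transitive closure of constraints is customary in clustering~\cite{Wagstaff}, and their link with graph coloring is well known~\cite{DR}. A statistical physics study of random constraints for two clusters appears in~\cite{VGA}.

Without the crowd, our observations form a labeled stochastic block model~\cite{HLM,Saade}. The Kesten--Stigum threshold given in~\cite{Saade} evaluates here to $d=K-1$, and must-links percolate at $d=K$. For unlabeled block models, recovery below the Kesten--Stigum threshold was established in~\cite{AS,BMNN}, and a variational formula for the threshold of disassortative models in~\cite{CKPZ}. Applied directly to our model, the second moment method of~\cite{BMNN} already fails at $d$ of order $\ln K$, because must-links are too informative. To our knowledge, neither the threshold nor the gain in Thm.~\ref{thm:worst} was known.

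Our proof conditions on the must-links, which leaves a planted coloring problem with heavy-tailed vertex weights. It borrows the row-by-row treatment of overlaps from~\cite{AN}, the use of second moments to rule out recovery from~\cite{BMNN}, and the core construction from~\cite{AK,CKV}.

\section{Constraints versus gold labels}
This section compares the two kinds of side information at equal budgets. All theorem proofs are collected in Appendix~A.

\subsection{The most favorable crowd}
\begin{theorem}\label{thm:best}
Let $\pi^*$ be the sum of the two largest priors. For every crowd and every $N$,
\begin{equation}\label{eq:best}
\err_N\ge(1-p\pi^*)^{N-1}\err_0\ge(1-2\pi^*N_C/N)\,\err_0 .
\end{equation}
Moreover, $G^+(d)=1-\exp(-\pi^*d)$, and the supremum is approached by crowds of two conditionally independent annotators.
\end{theorem}
A random constraint is thus worth at most $2\pi^*$ gold labels, and some crowds approach this rate at small budgets. Gold labels are at least as good for all crowds and budgets if and only if $\pi^*\le1/2$. For equiprobable classes the rate is $4/K$, and the condition reads $K\ge4$.

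\subsection{Binary classification}
For $K=2$, the rate has a closed form for each crowd. Let $\beta_i:=\min_k\prob(y_i=k\,|\,\bm x_i)$ be the posterior error of datum $i$.
\begin{theorem}\label{thm:gini}
If $K=2$, then
\[
\lim_{d\to0}\frac{G_P(d)}{d/2}=\frac{\Expect|\beta_1-\beta_2|}{\Expect\beta_1}.
\]
\end{theorem}
The right-hand side is twice the Gini coefficient of $\beta_1$. At small budgets, constraints therefore win when this coefficient exceeds $1/2$, that is, when the crowd's doubt is concentrated on few data. This is one mechanism that can produce the reversal observed in~\cite{TG}.

\section{Constraints that help every crowd}
Throughout this section the classes are equiprobable.

\subsection{Logically derived constraints}
Write $i\equiv j$ if $y'_i=y'_j$ for every $\mathbf y'\in\{1,\dots,K\}^N$ that satisfies all constraints. The equivalence classes of $\equiv$ will be called \emph{blocks}. A datum is \emph{forced} if its block contains at least $\sqrt N$ data, and
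\[
F(d):=\liminf_{N\to\infty}\prob(\text{datum 1 is forced}).
\]
Any crowd can identify the class of such a large block, so $G^-(d)\ge F(d)$ [cf.\ Lemma~\ref{lem:forced}]. Transitivity alone only joins the data in a connected component of $\CML$, which will be called a \emph{group}. For $d<K$, all groups have size $O(\ln N)$ w.h.p.

\subsection{Performance analysis}
Let $\varphi(\sigma):=(2\pi)^{-1/2}\sigma^{-5/2}e^{-\sigma/2}$, and define
\begin{equation}
\mu(v):=\int_v^\infty\!\sigma\varphi(\sigma)d\sigma,\quad R(v):=\int_v^\infty\!(\sigma-v)\varphi(\sigma)d\sigma,\quad a:=\max_{v>0}2vR(v).
\end{equation}
For $0<t<a$, let $v_t$ be the smaller root of $v\mu(v)=t$, and set $\xi(t):=t^2/v_t$.

\begin{theorem}\label{thm:worst}
Fix $t>0$, and let $d=K(1-t/\ln K)$.
\begin{enumerate}
\item[(i)] If $t>a$, then $F(d)=G^-(d)=0$ for all sufficiently large $K$.
\item[(ii)] If $t<a$, then both $F(d)$ and $G^-(d)$ equal $\dfrac{\xi(t)+o_K(1)}{\ln K}$.
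\end{enumerate}
The upper bounds hold already for crowds consisting of one annotator who is slightly better than random.
\end{theorem}
Since $F$ and $G^-$ are nondecreasing in $d$, both become positive at
\[
d=K-(a+o_K(1))\frac{K}{\ln K}.
\]
Thus deduction starts to work as soon as statistical inference does, up to $o_K(K/\ln K)$. Both precede the Kesten--Stigum threshold $K-1$ by a margin that grows with $K$.

The formula has a simple heuristic reading. Suppose that the groups above some size number $nN$ and contain $mN$ data. They can be relabeled in $K^{nN}$ ways, and a typical relabeling satisfies their cannot-links with probability about $\exp(-Nm^2/2)$. They become rigid once $m^2/2>n\ln K$. The constant $a$ marks the first budget at which some size cutoff achieves this, and $\xi(t)/\ln K$ is the value of $m$ that maximizes $m^2/2-n\ln K$. The appendix proves that these groups are rigid, and that the smaller groups contribute nothing to leading order.

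\begin{remark}
Theorem~\ref{thm:worst} is asymptotic in $K$, and its proof gives no useful estimate for small $K$. It also provides no efficient algorithm for finding the blocks.
\end{remark}

\section{Numerical values}
The following numbers are evaluations of the formulas above; no dataset experiments are reported. By Thm.~\ref{thm:best}, with equiprobable classes some crowd prefers constraints to gold labels up to $N_C\approx0.80N$ for $K=2$, and up to $N_C\approx0.45N$ for $K=3$. For two equiprobable classes and three independent symmetric annotators of accuracy $0.7$, $0.8$ or $0.9$, the rate in Thm.~\ref{thm:gini} is $0.49$, $0.89$ or $1.39$, respectively. Table~\ref{tab:xi} lists the curve of Thm.~\ref{thm:worst}.
\begin{table}[h]
\centering
\caption{Limit of $G^-(d)\ln K$ at $d=K(1-t/\ln K)$}\label{tab:xi}
\begin{tabular}{|c||c|c|c|c|c|c|}\hline
$t$ & $>a$ & $\uparrow a\approx0.194$ & $0.160$ & $0.123$ & $0.070$ & $\downarrow0$\\\hline
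limit & $0$ & $0.17$ & $0.28$ & $0.38$ & $0.49$ & $2/\pi$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}
This paper determined the largest gain that random pairwise constraints can bring to a crowd, and, for many classes, the budget at which they start to help all crowds uniformly. The exact threshold for small $K\ge3$, its attainability in polynomial time, and the effect of erroneous constraints remain open.

\appendix
\section{Technical proofs}
Theorems~\ref{thm:best} and~\ref{thm:gini} have short direct proofs. The supporting lemmata serve Thm.~\ref{thm:worst}.

\subsection{Supporting lemmata}
Here the prior is uniform, $t$ is fixed, and $K$ is large. Put $L:=\ln K$, $\eps:=t/L$, $c:=1-\eps$, so that $d=cK\le K-1$. Let
\[
n_s:=\frac{s^{s-2}c^{s-1}e^{-cs}}{s!},\qquad m_s:=sn_s,
\]
and write $n(S)$, $m(S)$ for their sums over a set $S$ of sizes. The $m_s$ form the Borel distribution, so $\sum_sm_s=1$ and $\sum_ssm_s=1/\eps$.

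In an Erd\H os--R\'enyi graph with mean degree tending to $c<1$, the number of components of size $s$ per vertex tends to $n_s$ in probability~\cite{ER}. The must-links inside each class form such a graph. Hence, for some $j_N\to\infty$ with $j_N\le\ln N$, w.h.p.\ each class contains $(1+o_N(1))n_sN/K$ groups of size $s$, uniformly in $s\le j_N$. We then call $(\mathbf y,\CML)$ \emph{typical}. In this case, groups larger than $j_N$ contain $o_N(N)$ data.

\begin{lemma}\label{lem:forced}
$G_P(d)\ge F(d)$ for every crowd.
\end{lemma}
\begin{proof}
Each block lies within one true class. Given the labels and constraints, the responses are independent, with their class-conditional laws. These laws are distinct, so maximum likelihood identifies the class of all blocks of size at least $\sqrt N$ w.h.p. For the other data, use the Bayes rule based on $\bm x_i$ alone. Permuting the class names does not change the constraints, so being forced is independent of $(\bm x_i,y_i)$. Thus $\err_N\le\err_0\prob(i\text{ is not forced})+o_N(1)$.\qed
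\end{proof}

\begin{lemma}\label{lem:psi}
Let $\Psi(v):=tR(v)/v-t^2/(2v^2)$. If $t<a$, then $\Psi$ increases on $(0,v_t]$, and $v_t$ is its unique maximizer. Its maximum is
\[
\Psi^*=\mu(v_t)^2/2-t\int_{v_t}^\infty\varphi(\sigma)d\sigma>0 .
\]
\end{lemma}
\begin{proof}
We have $\Psi'(v)=t\,(t-v\mu(v))/v^3$. The derivative of $v\mu(v)$ has the sign of $\int_1^\infty z^{-3/2}e^{-v(z-1)/2}dz-1$, which is strictly decreasing in $v$. So $v\mu(v)$ rises from $0$ and then falls to $0$. For $t<a$, the function $\Psi$ is positive somewhere, while $\Psi(0+)=-\infty$ and $\Psi(\infty)=0$. Hence $\Psi'$ has sign pattern $+,-,+$, and the maximum is at the first root. Substituting $t=v_t\mu(v_t)$ gives $\Psi^*$.\qed
\end{proof}

\begin{lemma}\label{lem:sums}
For fixed $0<v<w\le\infty$ and $S=\{s:v\le\eps^2s\le w\}$,
\[
n(S)=(1+o_K(1))\,\eps^3\!\int_v^w\!\varphi(\sigma)d\sigma,\qquad m(S)=(1+o_K(1))\,\eps\!\int_v^w\!\sigma\varphi(\sigma)d\sigma .
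\]
The function $R_K(v):=\eps^{-1}\sum_sn_s(s-v/\eps^2)^+$ satisfies $vR_K(v)=O(\sqrt v\,e^{-v/2})$, and $vR_K(v)\to vR(v)$ uniformly on $(0,\infty)$. Finally, let $b>0$ and $\theta_s\in[0,1]$, and put $V:=\sum_sm_s\theta_s$ and $T:=\sum_sn_s\theta_s$. If $V>0$ and $v:=\eps t/V$, then
\begin{equation}\label{eq:key}
\frac{V^2}2-bLT\le\sum_sn_s(sV-bL)^+-\frac{V^2}{2}=\frac{\eps^2t}{v^2}\Big(vR_K(bv)-\frac t2\Big).
\end{equation}
\end{lemma}
\begin{proof}
We have $\eps^2/2\le c-1-\ln c=(1+o_K(1))\eps^2/2$. Stirling's formula gives $n_s\le c^{-1}\eps^5\varphi(\eps^2s)$, with asymptotic equality when $\eps^2s$ stays in a compact subset of $(0,\infty)$. Dominated convergence yields the two sums and $R_K\to R$. The latter convergence is locally uniform, by monotonicity.

Since $\sum_{s>j}s^{-3/2}\le3j^{-1/2}$ for all $j>0$, we get $vR_K(v)=O(\sqrt v\,e^{-v/2})$. This controls both ends of $(0,\infty)$. For \eqref{eq:key}, write $V^2-bLT=\sum_sn_s\theta_s(sV-bL)$, and note that $L/V=v/\eps^2$.\qed
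\end{proof}

A \emph{profile} is a sequence $\bm\rho=(\bm\rho_s)_{s\ge1}$ of probability vectors on $\{1,\dots,K\}$. Define
\[
E(\bm\rho):=\frac12\Big\|\sum_sm_s(\bm\rho_s-\bm u)\Big\|^2,\qquad D(\bm\rho):=\sum_sn_s\,{\rm KL}(\bm\rho_s\|\bm u).
\]

\begin{lemma}\label{lem:profile}
The following hold uniformly over profiles.
\begin{enumerate}
\item[(i)] If $t>a$, there is a constant $b'<1$ such that $E\le b'D$ for large $K$.
\item[(ii)] If $t<a$ and $0<v_1<v_t$, there is a constant $\kappa>0$ such that
\[
E-D+\kappa L\sum_{s<v_1/\eps^2}n_s\max_l\rho_s(l)\le\eps^2(\Psi^*+o_K(1)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Split $\bm\rho_s-\bm u=\bm z_s+\bm w_s$, where $\bm z_s$ keeps the coordinates with $\rho_s(l)\ge L^{-5}$. As $1/K\le L^{-5}$, its coordinates are nonnegative. Let $\theta_s\in[0,1]$ be their sum, define $V,T$ as in Lemma~\ref{lem:sums}, and let $\omega:=\sum_sn_s\|\bm w_s\|^2$.

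We have ${\rm KL}(\bm\rho_s\|\bm u)=\sum_l\psi(\rho_s(l))$, where $\psi(z):=z\ln(Kz)-z+1/K$. For $z\ge L^{-5}$, it holds that $\psi(z)\ge z(L-5\ln L-1)$. For smaller $z$, it holds that $\psi(z)\ge L^5(z-1/K)^2/2$, because $\psi''(z)=1/z$. Therefore
\begin{equation}\label{eq:D}
D\ge(L-5\ln L-1)T+L^5\omega/2 .
\end{equation}
Also $\|\sum_sm_s\bm z_s\|\le V$, and $\|\sum_sm_s\bm w_s\|^2\le\omega/\eps$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:E}
E\le(1+1/L)V^2/2+(1+L)\,\omega/(2\eps).
\end{equation}

(i) Fix $b$ with $a/t<b<1$. For large $K$ we have $vR_K(bv)<t/2$ for all $v$, so \eqref{eq:key} gives $V^2/2\le bLT$. Then \eqref{eq:D} and \eqref{eq:E} give $E\le(b+o_K(1))D$.

(ii) By \eqref{eq:D} and \eqref{eq:E}, $E-D\le(1+1/L)(V^2/2-b_KLT)$ with $b_K\to1$. Moreover, $\max_l\rho_s(l)\le\theta_s+L^{-5}$, and $L^{-4}=o_K(\eps^2)$. It thus suffices to show that
\[
J:=\sum_sn_s\theta_s\big(sV-b_KL+\kappa L\,\mathds 1(s<v_1/\eps^2)\big)-V^2/2\le\eps^2(\Psi^*+o_K(1)).
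\]
We may assume $V>0$. Let $v=\eps t/V$, fix $v_2\in(v_1,v_t)$, and take $\kappa<\min(1/4,\,1-v_1/v_2)$.

If $v\ge v_2$, each $s<v_1/\eps^2$ has $sV\le Lv_1/v_2$, so its term in $J$ is nonpositive for large $K$. Thus $J$ is at most the right-hand side of \eqref{eq:key} with $b=b_K$. This equals $\eps^2(\Psi(v)+o_K(1))$, uniformly in $v\ge v_2$.

If $v<v_2$, then $J$ is at most the right-hand side of \eqref{eq:key} with $b=1-2\kappa$. This is negative for $v$ below a constant $v_0$ that does not depend on $\kappa$. On $[v_0,v_2]$, it equals $\eps^2(\Psi(v)+O(\kappa)+o_K(1))$. Since $\Psi(v)\le\Psi(v_2)<\Psi^*$ there, a small enough $\kappa$ completes the proof.\qed
\end{proof}

Let $\mathbf y'$ be a labeling that is constant on groups. For each $k$ it has a profile $\bm\rho^k$, in which $\bm\rho^k_s$ is the empirical distribution of $\mathbf y'$ over the groups of size $s$ and true class $k$ (or $\bm u$, if there are none). Put
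\[
\Phi(\mathbf y'):=\frac1K\sum_k\big(E(\bm\rho^k)-D(\bm\rho^k)\big).
\]
A \emph{$\lambda$-weak crowd} is one annotator who always responds, and who reports the true class with $e^\lambda$ times the probability of each other class.

\begin{lemma}\label{lem:post}
Fix $K$, a number $\gamma>0$, and a finite, possibly empty, set $S$ of sizes. Let $A:=c(1-1/K)\,m(S)^2/2-L\,n(S)$. Suppose that the crowd is $(\gamma/4)$-weak, and that $\mathbf y'$ is drawn from the posterior given responses and constraints. Then $\Phi(\mathbf y')>A-\gamma$ w.h.p.
\end{lemma}
\begin{proof}
First ignore the responses. Let $\varpi$ be the law of the labels given $\CML$. Given also the labeling $\mathbf y'$, each pair with different labels lies in $\CCL$ independently with probability $p$. Let $\Lambda_{\mathbf y'}$ be the likelihood ratio of this law with respect to the law $Q$ that includes every pair independently with probability $q:=p(1-1/K)$. The posterior is $\varpi(\mathbf y')\Lambda_{\mathbf y'}/Z$, where $Z:=\sum_{\mathbf y'}\varpi(\mathbf y')\Lambda_{\mathbf y'}$.

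\emph{Numerator.} Condition on a typical $(\mathbf y,\CML)$. Among labelings constant on groups, $\varpi(\mathbf y')$ is proportional to $(1-p)^{\sum_k\binom{N'_k}2}$, where $N'_k$ are the class sizes of $\mathbf y'$. This weight is largest for equal sizes. By Chebyshev's inequality, at least half of these labelings have all $N'_k=N/K+o_N(N)$. Hence $\varpi$ is at most $e^{o_N(N)}$ times the uniform law on them. By the method of types, prescribed values of $(\bm\rho^k_s)_{k,\,s\le j_N}$ have $\varpi$-probability at most
\[
\exp\Big(-\frac NK\sum_kD(\bm\rho^k)+o_N(N)\Big).
\]
There are $e^{o_N(N)}$ such values, and the sizes above $j_N$ change $E$ and $D$ by $o_N(1)$.

Let $\alpha_{ij}:=\mathds 1(y_i=y_j)-1/K=\langle\bm e_{y_i}-\bm u,\bm e_{y_j}-\bm u\rangle$, and define $\alpha'_{ij}$ likewise from $\mathbf y'$. Computing pair by pair,
\[
\Expect[\Lambda_{\mathbf y'}\,|\,\mathbf y,\CML]=\prod_{i<j}\Big(1+\frac{p^2\alpha_{ij}\alpha'_{ij}}{q(1-q)}\Big).
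\]
Since centering a vector does not increase its norm,
\begin{align*}
\sum_{i<j}\alpha_{ij}\alpha'_{ij}&\le\frac12\Big\|\sum_i(\bm e_{y_i}-\bm u)\otimes(\bm e_{y'_i}-\bm u)\Big\|^2\\
&\le\frac12\sum_k\Big\|\sum_{i:y_i=k}(\bm e_{y'_i}-\bm u)\Big\|^2=\frac{N^2}{K^2}\sum_kE(\bm\rho^k)+o_N(N^2).
\end{align*}
As $p^2/q=dK/(N(K-1))\le K/N$, the product is at most $\exp(\frac NK\sum_kE(\bm\rho^k)+o_N(N))$. Markov's inequality now gives, w.h.p.,
\begin{equation}\label{eq:num}
\sum_{\mathbf y':\,\Phi(\mathbf y')\le A-\gamma}\varpi(\mathbf y')\Lambda_{\mathbf y'}\le e^{N(A-3\gamma/4)}.
\end{equation}

\emph{Denominator.} Let $I$ be the set of data whose group has its size in $S$. Define $\Lambda^I_{\mathbf y'}$ and $Z^I$ as above, but using only the pairs inside $I$. Then $Z^I\ge\varpi(\mathbf y_I)\Lambda^I_{\mathbf y}$, where $\varpi(\mathbf y_I)$ denotes the marginal probability of the true labels on $I$. Three estimates hold w.h.p.
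\begin{itemize}
\item Since $\Expect[Z^I/Z\,|\,\CML]\le\Expect_Q[Z^I]=1$, we have $Z\ge Z^I/N$.
\item Given $\CML$, the vector $\mathbf y_I$ has $K^{n(S)N+o_N(N)}$ possible values. Therefore $\varpi(\mathbf y_I)\ge\exp(-Ln(S)N-o_N(N))$.
\item The set $I$ contains $qm(S)^2N^2/2+o_N(N)$ cannot-links. Each contributes $\ln(p/q)\ge1/K$ to $\ln\Lambda^I_{\mathbf y}$. The other pairs contribute $o_N(N)$ in total, because a fraction $q/p+o_N(1)$ of the pairs in $I$ have different labels.
\end{itemize}
Together these give $Z\ge e^{N(A-\gamma/4)}$. By \eqref{eq:num}, the set $\{\Phi\le A-\gamma\}$ has posterior mass at most $e^{-\gamma N/2}$. The responses multiply the posterior mass of any set by at most $e^{\gamma N/4}$, which proves the claim.\qed
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $t<a$ and $\delta>0$. For large $K$, $F(d)\ge\eps\,(t/v_t-\delta)$.
\end{lemma}
\begin{proof}
All constants in this proof are independent of $K$.

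\emph{Step 1: choice of sizes.} Let $f(S):=(1-\eta)m(S)^2/2-Ln(S)$ and $S_0:=\{s:v_t\le\eps^2s\le w\}$. Given a small $\delta'>0$, Lemmata~\ref{lem:psi} and~\ref{lem:sums} provide $\eta>0$ and $w<\infty$ such that $f(S_0)\ge\eps^2(\Psi^*-\delta')$ for large $K$. Let $S$ maximize $f$ over the subsets of $S_0$, and write $m:=m(S)=\eps t/v$.

Since $m\le m(S_0)$, we have $v\ge v_t-o_K(1)$. Then \eqref{eq:key} gives $\Psi(v)\ge\Psi^*-\delta'-o_K(1)$. For small enough $\delta'$, Lemma~\ref{lem:psi} implies
\begin{equation}\label{eq:mass}
m\ge\eps\,(t/v_t-\delta/2).
\end{equation}
The function $(1-\eta)(\sum_Sm_s\theta_s)^2/2-L\sum_Sn_s\theta_s$ is convex on $[0,1]^S$. Its maximum is at a vertex, and thus at $\theta\equiv1$. This says that
\begin{equation}\label{eq:star}
L\sum_{s\in S}n_s(1-\theta_s)\le\frac{1-\eta}2\Big(m^2-\Big(\sum_{s\in S}m_s\theta_s\Big)^2\Big).
\end{equation}
Differentiating at $\theta\equiv1$ gives $(1-\eta)sm\ge L$ for all $s\in S$.

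Condition on a typical $(\mathbf y,\CML)$. Call the groups with size in $S$ \emph{nodes}, and join two nodes if a cannot-link connects them. Each class has $(1+o_N(1))\nu$ nodes, where $\nu:=n(S)N/K$. The sizes in $S$ are of order $L^2$, while $m$ and $n(S)$ are of orders $L^{-1}$ and $L^{-3}$. So there is a constant $C\ge1$ with the following properties.
\begin{itemize}
\item Node sizes differ by a factor of at most $C$.
\item Nodes of different classes are adjacent independently, with probabilities between $L/(C\nu)$ and $CL/\nu$.
\item The limiting mean number $csm$ of neighbors of a size-$s$ node in each other class lies between $(1+\eta)L$ and $CL$.
\end{itemize}
Choose a constant $\chi>0$ so small that $r:=\lceil\chi L\rceil$ satisfies
\[
\prob\big({\rm Poisson}((1+\eta)L)<3r\big)\le K^{-1-\eta/2}.
\]
Choose $\delta_0\le1/4$ with $\delta_0\le(eC/\chi)^{-2}$ and $\delta_0^{\chi/4}\le e^{-2}$. Set $\delta_1:=\delta_0/(2C)$ and $\zeta:=\eta\delta_1/(80C^2)$.

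\emph{Step 2: two graph properties.} The following hold w.h.p.
\begin{enumerate}
\item[(a)] No independent set has $8C\nu$ or more nodes.
\item[(b)] For every set $\Delta$ of at most $\delta_0\nu$ nodes of one class, at most $\zeta|\Delta|$ nodes have $r$ or more neighbors in $\Delta$.
\end{enumerate}
For (a), a set of $z\nu$ nodes with $z\ge8C$ contains at least $z^2\nu^2/4$ pairs from different classes. The expected number of independent sets of this size is thus at most $K^{z\nu}\exp(-z^2\nu L/(4C))\le K^{-z\nu}$.

For (b), let $|\Delta|=i=z\nu\ge1$ and $j:=\lceil\zeta i\rceil$. Distinct nodes have $r$ neighbors in $\Delta$ independently, each with probability at most $(eCz/\chi)^r\le z^{r/2}$. A union bound over the class, the set $\Delta$ and $j$ nodes gives
\[
K\Big(\frac3z\Big)^i\Big(\frac{3K}{\zeta z}\Big)^jz^{rj/2}\le\Big[\frac{K^2}{\zeta}\Big(\frac3z\Big)^{1+1/\zeta}z^{r/2}\Big]^j\le z^{rj/8}\le z^i .
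\]
Here we used that $z^{r/4}\le K^{-2}$ and that $r$ is large. Finally, $\sum_{1\le i\le\delta_0\nu}(i/\nu)^i=o_N(1)$.

\emph{Step 3: a core.} Let $U_0$ be the set of nodes with fewer than $3r$ neighbors in some class other than their own. Let $U_1$ be the set of nodes with at least $r$ neighbors in $U_0$ from a single class.

The node graph has finitely many vertex types with converging proportions, and independent edges with probabilities asymptotic to constants over $N$. For such graphs, the empirical law of typed neighborhoods of fixed radius converges in probability to that of the corresponding multitype Poisson branching process~\cite[Ch.~3]{vdH}. In this process, a node has fewer than $3r$ children in some other class with probability at most $K^{-\eta/2}$, independently for different children of the root. So the root belongs to $U_1$ with probability at most $K(CLK^{-\eta/2})^r\le K^{-2}$. Consequently, w.h.p.\ $U_0$ contains an $o_K(1)$ fraction of each class, and $|U_1|\le2\nu/K$.

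Start from $U=U_1$, and repeatedly add to $U$ any node with at least $r$ neighbors in $U$ from a single class. While $|U|\le\delta_0\nu$, property (b) shows that at most $\zeta|U|$ nodes have been added. The process therefore stops with $|U|\le2|U_1|$.

The \emph{core} is the complement of $U_0\cup U$. It misses an $o_K(1)$ fraction of each class. Every core node has at least $r$ core neighbors in each other class.

\emph{Step 4: colorings of the core.} A labeling that satisfies the constraints induces a proper $K$-coloring $\tau$ of the nodes. Call a class \emph{good} if all but at most $\delta_0\nu$ of its nodes share one color, and \emph{bad} otherwise.

Two good classes cannot have the same dominant color. Otherwise, at least $\nu/2$ core nodes of the first class would each have $r$ neighbors among the exceptional nodes of the second, contradicting (b). Rename the colors so that each good class $k$ has dominant color $k$. Let $B$ be the set of indices of the bad classes.

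Let $\Delta$ be the set of core nodes in good classes whose color differs from their class. Let $W$ be the set of all core nodes whose color differs from their class and lies outside $B$. A node of $W$ with color $l$ has at least $r$ core neighbors in class $l$, and all of them lie in $\Delta$. Applying (b) in each good class gives $|W|\le\zeta|\Delta|$. Each node of $\Delta\setminus W$ has its color in $B$, so (a) gives $|\Delta|\le|W|+8C|B|\nu$. Hence
\begin{equation}\label{eq:leak}
|\Delta|\le16C|B|\nu,\qquad|W|\le16C\zeta|B|\nu .
\end{equation}
If $B$ is empty, then so is $\Delta$, and $\tau$ agrees with the true classes on the core.

\emph{Step 5: there are no bad classes.} Suppose that $B\ne\emptyset$. For $k\in B$, let $\bm\rho^k_s$ be the color distribution of the size-$s$ nodes of class $k$, and let $\bar{\bm\rho}^k:=\sum_Sm_s\bm\rho^k_s/m$. Since class $k$ is bad, $\max_l\bar\rho^k(l)\le1-\delta_1$. A node of a bad class whose color is outside $B$ lies in $W$ or outside the core. So by \eqref{eq:leak}, the vector $\sum_{k\in B}\bar{\bm\rho}^k$ puts mass at least $(1-20C^2\zeta)|B|$ on $|B|$ colors. Using Cauchy--Schwarz for the second inequality, we obtain
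\begin{equation}\label{eq:bad}
\|\bar{\bm\rho}^k\|^2\le1-\delta_1\quad(k\in B),\qquad\Big\|\sum_{k\in B}\bar{\bm\rho}^k\Big\|^2\ge\Big(1-\frac{\eta\delta_1}2\Big)|B|.
\end{equation}
We show that w.h.p.\ no nonempty set $B$ of classes has a proper coloring of its nodes that satisfies \eqref{eq:bad}.

Fix $B$ and the vectors $\bm\rho^k_s$; there are polynomially many choices in $N$. The number of corresponding colorings is at most $\exp(\frac NK\sum_{k\in B}\sum_Sn_sH(\bm\rho^k_s)+o_N(N))$. In each of them, the number of pairs of data with equal colors and different classes is
\[
\frac{m^2N^2}{2K^2}\Big(\Big\|\sum_{k\in B}\bar{\bm\rho}^k\Big\|^2-\sum_{k\in B}\|\bar{\bm\rho}^k\|^2\Big)+o_N(N^2),
\]
and none of these pairs may be a cannot-link. The expected number of proper colorings is thus at most $\exp(\frac NK\sum_{k\in B}X_k+o_N(N))$, where
\[
X_k:=\sum_{s\in S}n_sH(\bm\rho^k_s)-\frac{cm^2}2\Big(1-\frac{\eta\delta_1}2-\|\bar{\bm\rho}^k\|^2\Big).
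\]

At most $L$ colors $l$ have $\bar\rho^k(l)\ge1/L$. Let $\theta_s$ and $\bar\theta$ be their total mass under $\bm\rho^k_s$ and $\bar{\bm\rho}^k$, respectively. Then $H(\bm\rho^k_s)\le\ln(2L)+(1-\theta_s)L$, and $\|\bar{\bm\rho}^k\|^2\le\bar\theta^2+1/L$. As $n(S)\ln(2L)=o_K(m^2)$, inequality \eqref{eq:star} yields
\[
\sum_{s\in S}n_sH(\bm\rho^k_s)\le\frac{m^2}2\Big((1-\eta)\big(1-\|\bar{\bm\rho}^k\|^2\big)+o_K(1)\Big).
\]
Since $c=1-o_K(1)$, \eqref{eq:bad} gives $X_k\le\frac{m^2}2(-\eta\delta_1/2+o_K(1))<0$. The expected number is therefore exponentially small in $N$.

Hence, w.h.p., every labeling that satisfies the constraints is constant on the core part of each class. These $K$ parts have size linear in $N$, and together contain $(1-o_K(1))mN$ data. All these data are forced, and \eqref{eq:mass} completes the proof.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}
Reveal all labels except $y_i$, which can only reduce the error. Let $\mathcal T$ be the set of labels of the data paired with $i$. It is independent of $(\bm x_i,y_i)$. The constraints disclose $y_i$ if $y_i\in\mathcal T$, and otherwise disclose only that $y_i\notin\mathcal T$.

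Let $q_l:=\prob(y_i=l\,|\,\bm x_i)$ be largest at $l=k$. Given $\bm x_i$ and a set $\mathcal T\not\ni k$, the Bayes error is $\sum_{l\notin\mathcal T,\,l\ne k}q_l$. Given $\bm x_i$ alone, it is therefore at least
\[
\sum_{l\ne k}q_l\prob(k,l\notin\mathcal T)=\sum_{l\ne k}q_l\big(1-p(\pi_k+\pi_l)\big)^{N-1}\ge(1-q_k)(1-p\pi^*)^{N-1}.
\]
Averaging over $\bm x_i$ and applying Bernoulli's inequality gives \eqref{eq:best}. Thus $G^+(d)\le1-e^{-\pi^*d}$.

For sharpness, let classes $1$ and $2$ have the largest priors. Annotator~1 responds with probability $1-\delta$, and is then correct. Annotator~2 answers $1$ or $2$ uniformly at random on these two classes, and is correct on all others. The crowd can err only on data known to belong to class $1$ or $2$. Such a datum is resolved by any constraint with a datum of class $1$ or $2$ that annotator~1 has labeled. The presence of such a constraint is independent of $(\bm x_i,y_i)$. Hence $G_P(d)\ge1-e^{-(1-\delta)\pi^*d}$, and we let $\delta\to0$.\qed

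\subsection{Proof of Theorem~\ref{thm:gini}}
As $N\to\infty$, a datum is in no constraint with probability $e^{-d}$, and belongs to an isolated constrained pair with probability $de^{-2d}$. The remaining cases have probability $O(d^2)$.

Consider an isolated pair $(1,2)$. Given the responses, the crowd's two decisions are wrong independently, with probabilities $\beta_1,\beta_2\le1/2$. The constraint reveals whether exactly one of them is wrong. The Bayes error for either datum becomes
\[
\beta_1\beta_2+\min\{\beta_1(1-\beta_2),\,\beta_2(1-\beta_1)\}=\min(\beta_1,\beta_2).
\]
Since $\Expect[\beta_1-\min(\beta_1,\beta_2)]=\Expect|\beta_1-\beta_2|/2$ and $\err_0=\Expect\beta_1$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:worst}}
By Lemmata~\ref{lem:forced} and~\ref{lem:rigid}, and since $\eps t/v_t=\xi(t)/L$, only the upper bounds on $G^-(d)$ remain. Take the crowd and the posterior sample $\mathbf y'$ of Lemma~\ref{lem:post}. Let $\bm q_i$ be the posterior law of $y_i$. Given the observations, $\mathbf y$ and $\mathbf y'$ are i.i.d., so $y_i=y'_i$ with conditional probability $\|\bm q_i\|^2$.

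(i) Take $S=\emptyset$, so that $A=0$. Lemmata~\ref{lem:post} and~\ref{lem:profile}(i) give $\frac1K\sum_kE(\bm\rho^k)\le\gamma/(1-b')$ w.h.p. The fraction of data with $y_i=y'_i$ is then
\[
\frac1K\sum_k\sum_sm_s\rho^k_s(k)+o_N(1)\le\frac1K+\sqrt{\frac{2\gamma}{1-b'}}+o_N(1).
\]
Hence $\Expect\|\bm q_i-\bm u\|^2\le O(\sqrt\gamma)+o_N(1)$, and so $\err_N\ge1-1/K-O(\gamma^{1/4})-o_N(1)$. Since $\err_0\le1-1/K$, letting $\gamma\to0$ gives $G^-(d)=0$.

(ii) Fix $v_1<v_t$, take $\kappa$ from Lemma~\ref{lem:profile}(ii), and fix $\delta>0$. By Lemmata~\ref{lem:psi} and~\ref{lem:sums}, a set $S=\{s:v_t\le\eps^2s\le w\}$ with large $w$ has $A\ge\eps^2(\Psi^*-\delta)$ for large $K$. With $\gamma:=\delta\eps^2$, Lemmata~\ref{lem:post} and~\ref{lem:profile}(ii) give, w.h.p.,
\[
\frac1K\sum_k\sum_{s<v_1/\eps^2}n_s\rho^k_s(k)\le\frac{3\delta\eps^2}{\kappa L}=\frac{3\delta\eps^3}{\kappa t}.
\]
Call a group $g$ small if $|g|<v_1/\eps^2$, and let $\bm q_g$ be the posterior law of its label. Up to $o_N(1)$, the left-hand side is $1/N$ times the number of small groups on which $\mathbf y'$ and $\mathbf y$ agree. The expectation of this number is $\Expect\sum_{g\text{ small}}\|\bm q_g\|^2$. By Cauchy--Schwarz and $\sum_ssm_s=1/\eps$, small groups contribute to the Bayes accuracy at most
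\[
\frac1N\,\Expect\sum_{g\text{ small}}|g|\,\|\bm q_g\|\le\Big(\frac1\eps\cdot\frac{3\delta\eps^3}{\kappa t}\Big)^{1/2}+o_N(1).
\]
The other groups contain a fraction $\eps(\mu(v_1)+o_K(1))$ of the data. Since $1-\err_N/\err_0\le1-\err_N$,
\[
G^-(d)\le\eps\Big(\mu(v_1)+\sqrt{3\delta/(\kappa t)}+o_K(1)\Big).
\]
Multiply by $L$, and let $K\to\infty$, then $\delta\to0$, and then $v_1\to v_t$. The bound becomes $t\mu(v_t)=\xi(t)$.\qed

\end{document}
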